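\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\MC}{\mathcal{MC}}
\newcommand{\SR}{\mathcal{SR}}
\newcommand{\TA}{\mathcal{TA}}
\newcommand{\E}{\mathbb{E}}

\DeclareMathOperator\conv{conv}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\sign{sign}

\begin{document}

\title{Trigonometric approximation of the Max-Cut polytope:\\
star-likeness from concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Applying \(\frac{2}{\pi}\arcsin\) to the entries of all correlation matrices produces a non-convex
subset of the Max-Cut polytope, its \textit{trigonometric approximation}. Ageron proved Hirschfeld's
conjecture that this set is star-like by determining the Taylor coefficients of
\(\sin(\lambda \arcsin x)\). We give a short proof with no power series. It uses only the
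inclusion in the Max-Cut polytope, the identity \(\sin'' = -\sin\), and the fact that a concave function
on an interval is smallest at an endpoint.
\end{abstract}

Keywords: Max-Cut polytope, Trigonometric Approximation, Concavity

MSC 2020: 90C20, 90C27, 15B48

\section{Introduction}

Many hard combinatorial problems, Max-Cut among them, ask for the largest value of a quadratic form
\(x^T A x\) on the sign vectors \(x \in \{-1,1\}^n\). Since \(x^T A x\) is linear in \(x x^T\), this is a
linear optimization problem over the \textit{Max-Cut polytope}
\[
	\MC = \conv \{ x x^T ~|~ x \in \{-1,1\}^n \},
\]
whose geometry is the subject of \cite{DezaLaurent}.

All matrices below are real, symmetric and of size \(n\), and \(B \succeq C\) means that \(B - C\) is
positive semidefinite. The polytope lies between two sets for which membership is easy to test. The larger
one is the semidefinite relaxation
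\[
	\SR = \{ X \succeq 0 ~|~ \diag X = 1 \}.
\]
The smaller one is the \textit{trigonometric approximation}
\[
	\TA = \{ \mathbf{f}(X) ~|~ X \in \SR \}, \qquad f(x) = \frac{2}{\pi} \arcsin x,
\]
where a bold letter indicates that a function is applied to each entry. The inclusion
\(\TA \subseteq \MC\) underlies the rounding algorithm of Goemans and Williamson \cite{GW}, and Nesterov
\cite[Theorem 2.5]{Nesterov} showed that every linear functional has the same maximum on the two sets.

In general \(\TA\) is not convex. Hirschfeld \cite{Hirschfeld} conjectured that it is \textit{star-like},
meaning that it contains the segment from the identity matrix \(I\) to each of its points, and Ageron
\cite{Ageron} proved this. The statement also appears, in terms of Kendall correlations of Gaussian copulas,
in recent work of Hansen \cite[Proposition 3(i)]{Hansen}. We have not seen the appendix containing Hansen's
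proof, so our comparison is with Ageron's.

That proof studies \(\sin(\lambda \arcsin x)\) as a function of \(x\). In this note we treat it as a function
of \(\lambda\), where it is just a sine wave. We show that any negative lower bound on the eigenvalues of the
relevant matrices can be halved, so that no eigenvalue is negative.

\section{Hirschfeld's conjecture}

We first recall Hirschfeld's reduction of the problem \cite[Section 4.3]{Hirschfeld}, following the account
in \cite[Section 2]{Ageron}.

Let \(X \in \SR\) and \(\lambda \in [0,1]\), and put \(f_\lambda(x) = \sin(\lambda \arcsin x)\). The matrix
\[
	Z = \mathbf{f}_\lambda(X) + \left( 1 - \sin \frac{\pi \lambda}{2} \right) I
\]
has unit diagonal and off-diagonal entries \(\sin(\lambda \arcsin X_{ij})\). Consequently
\[
	\mathbf{f}(Z) = \lambda \mathbf{f}(X) + (1 - \lambda) I,
\]
and this point belongs to \(\TA\) as soon as \(Z \succeq 0\). As the coefficient of \(I\) in \(Z\) is
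nonnegative, it is enough to establish the following statement, which is the strong form of the conjecture
\cite[Conjecture 4.9]{Hirschfeld}.

\begin{lemma}
\label{lemma:main}
If \(X \in \SR\) and \(\lambda \in [0,1]\), then \(\mathbf{f}_\lambda(X) \succeq 0\).
\end{lemma}

The main result is therefore a consequence of Lemma \ref{lemma:main}.

\begin{theorem}[Ageron]
For every \(n\), every \(Y \in \TA\) and every \(\lambda \in [0,1]\), the matrix
\(\lambda Y + (1 - \lambda) I\) belongs to \(\TA\).
\end{theorem}

Ageron obtains the lemma by finding a differential equation for \(f_\lambda\), turning it into a recurrence
for the Taylor coefficients, and checking by induction that these are nonnegative. He concludes with the
criterion for entrywise positivity preservers \cite{Schoenberg}, which rests on the Schur product theorem
and on convergence of the series on the closed interval \([-1,1]\). The proof below needs none of these
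steps.

Its ingredients are classical. Identity (\ref{eqn:rounding}) is the hyperplane rounding formula of
\cite{GW}, which goes back to Sheppard. Implication (\ref{eqn:product}) is an elementary special case of
Schur's product theorem \cite{Schur}. Comparison with a parabola is a standard way to prove a maximum
principle on a short interval; see \cite{ProtterWeinberger} for such principles. Our contribution is to
apply that device to the matrix curve \(\lambda \mapsto \mathbf{f}_\lambda(X)\).

\section{Proof of the conjecture}

Fix \(X \in \SR\), put \(Y = \mathbf{f}(X)\), and let \(\circ\) denote the entrywise product.

For completeness, we recall why \(Y \in \MC\). Write \(X_{ij} = u_i^T u_j\) with unit vectors \(u_i\), take a
standard Gaussian vector \(g\), and set \(s_i = \sign(g^T u_i)\). The projection of \(g\) on a plane containing
\(u_i\) and \(u_j\) has a uniformly distributed direction, so \(s_i \neq s_j\) with probability
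\(\frac{1}{\pi} \arccos X_{ij}\). Hence \(\E[s_i s_j] = 1 - \frac{2}{\pi} \arccos X_{ij} = Y_{ij}\), that is,
\begin{equation}
	Y = \E[s s^T].
	\label{eqn:rounding}
\end{equation}
It follows that, for every symmetric matrix \(B\) and every real number \(m\),
\begin{equation}
	B \succeq -m I \quad \Longrightarrow \quad Y \circ B \succeq -m I.
	\label{eqn:product}
\end{equation}
Indeed, if \(v\) is a unit vector, then so is \(s \circ v\), and
\(v^T (Y \circ B) v = \E[(s \circ v)^T B (s \circ v)] \geqslant -m\).

\begin{proof}[\textsc{Proof of Lemma \ref{lemma:main}.}]
The matrix \(S(\lambda) = \mathbf{f}_\lambda(X)\) has entries \(\sin(\frac{\pi}{2} \lambda Y_{ij})\), so
\[
	S(0) = 0, \qquad S(1) = X, \qquad S''(\lambda) = -\frac{\pi^2}{4} \, Y \circ Y \circ S(\lambda).
\]
Let \(m \geqslant 0\) be the least number such that \(S(\lambda) \succeq -m I\) for all \(\lambda \in [0,1]\).
It exists because \(S\) is continuous and \(S(0) = 0\). Using (\ref{eqn:product}) twice, we get
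\[
	S''(\lambda) \preceq \frac{\pi^2}{4} \, m I \preceq 4 m I.
\]
Thus, for each unit vector \(v\), the function
\[
	\lambda \longmapsto v^T S(\lambda) v + 2 m \lambda (1 - \lambda)
\]
is concave on \([0,1]\). Its values at the endpoints are \(0\) and \(v^T X v \geqslant 0\), so it is
nonnegative throughout. Since \(\lambda (1 - \lambda) \leqslant \frac{1}{4}\), this gives
\(S(\lambda) \succeq -\frac{m}{2} I\) for all \(\lambda \in [0,1]\). By minimality
\(m \leqslant \frac{m}{2}\), and so \(m = 0\).
\end{proof}

With \(m = 0\), the proof also shows that \(\lambda \mapsto \mathbf{f}_\lambda(X)\) is concave on \([0,1]\) in
the semidefinite order. In particular it lies above its chord, \(\mathbf{f}_\lambda(X) \succeq \lambda X\), an
inequality that can also be read from the series in \cite{Ageron}.

\end{document}
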